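# A lower bound for analytic single-level reformulations of mixed integer bilevel programming problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Guo reformulate a mixed integer bilevel program by copying its $n_2$ continuous lower-level variables once for each point of the finite integer set $Z$. We study all reformulations that are built from real analytic functions and do not depend on the upper-level objective. We construct instances with $(n_2+1)(|Z|-1)+1$ upper-level variables on which every such reformulation must be tested on a set of Hausdorff dimension at least $n_2(|Z|-1)$ before local optimality transfers to the bilevel program. Hence such a transfer needs that many continuous auxiliary variables. For analytic data with bounded upper-level variables, under the conditions of Li and Guo, this number suffices. With $n_1\ge2$ upper-level variables, dimension $n_1-2$ also suffices, and this is optimal when $n_1\le n_2+2$ and $|Z|\ge2$.

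*Keywords:* Mixed integer bilevel program; Single-level reformulation; Local minimizer; Lower bound; Subanalytic set

## 1. Introduction

We study the mixed integer bilevel programming problem (MIBLPP)

$$\min_{x,y,z}\ F(x,y,z)\quad\text{s.t.}\quad x\in X(y,z),\ \ (y,z)\in S(x),\tag{1}$$

in which $X(y,z)\subset\mathbb R^{n_1}$ is closed and $S(x)$ is the solution set of

$$\min_{y,z}\ f(x,y,z)\quad\text{s.t.}\quad g(x,y,z)\le0,\ \ h(x,y,z)=0,\ \ y\in\mathbb R^{n_2},\ \ z\in Z.\tag{2}$$

Here $n_2\ge1$, and $Z$ is a set of $m+1$ integer vectors. Fixing $z$ in (2) gives a continuous problem $P_z(x)$, whose optimal value is denoted by $V_z(x)$.

For convex problems $P_z(x)$, Li and Guo [10] turn (1) into a mixed integer mathematical program with complementarity constraints (MIMPCC). Each $\zeta\in Z$ receives a copy $y^\zeta$ of $y$, which satisfies the Karush–Kuhn–Tucker (KKT) conditions of $P_\zeta(x)$ and the inequality $f(x,y,z)\le f(x,y^\zeta,\zeta)$. They relate the local minimizers of the two problems under Slater's constraint qualification and restricted inf-compactness.

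This reformulation has two costs. The number of variables grows with $|Z|$. Moreover, one local minimizer of the MIMPCC need not give a local minimizer of (1), so many values of the auxiliary variables may have to be tested. We ask how far a different reformulation can reduce these costs.

For continuous lower levels, Dempe and Dutta [6] showed that local optimality transfers when it holds for all multipliers, and may fail to transfer otherwise. Benko and Mehlitz [3, Theorem 4.5] extended this to general auxiliary variables. Levin, Kileel and Boumal [9] proved that one lifted point suffices for all objectives exactly when the projection is open there. Li and Fukuda [11] examine the transfer for a particular parametrization of the exponential cone, and Basu, Ryan and Sankaranarayanan [2] determine which sets linear MIBLPPs represent. We know of no earlier lower bound, valid for all analytic reformulations, on the dimension of the set that must be tested.

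Let $\tau(n_1,n_2,m)$ be the worst-case value of this dimension for the best analytic reformulation (Definitions 1 and 2). The worst case is over problems with analytic data and bounded upper-level variables that satisfy the conditions of [10] (Assumption 1). We prove that, for $n_1\ge2$,

$$\min\left\{n_2m,\ \left\lfloor\frac{n_2(n_1-1)}{n_2+1}\right\rfloor\right\}\ \le\ \tau(n_1,n_2,m)\ \le\ \min\{n_2m,\ n_1-2\}.\tag{3}$$

The bounds agree if $n_1>(n_2+1)m$ or $n_1\le n_2+2$, and hence whenever $|Z|=2$. In the first case, the multipliers and one copy of $y$ can be removed from the MIMPCC, but no analytic reformulation that transfers local optimality can use fewer continuous variables in the worst case. This holds even if it uses any number of integer variables and analytic functions chosen specially for the instance.

Our instances are modelled on Osgood's example of a subanalytic set that is not semianalytic; see [4]. The proof combines Taylor truncation, as used by Ferrarotti, Fortuna and Wilson [8] to approximate semianalytic sets, with the method of differential forms of Ax [1].

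Section 2 gives the definitions and three preliminary results. Section 3 proves the bounds, and Section 4 discusses their scope.

Notation: $\|\cdot\|$ is the Euclidean norm, $\mathcal H^N$ is the $N$-dimensional Hausdorff measure, and "analytic" means real analytic. For a vector $a$ of any length, $\Phi(a):=\sum_ie^{-a_i}$. We write $v=(x,y,z)$ and let $\mathcal F$ be the feasible set of (1).

## 2. Preliminaries and preliminary results

Let $w=(v,u,\kappa)$, where $u$ and $\kappa$ are finite vectors of continuous and integer auxiliary variables, and put $\pi(w):=v$.

**Definition 1.** Let $A$ be an analytic map on an open set $\mathcal O$, let $E$ be a closed semialgebraic set, and put

$$L:=\{w\in\mathcal O:\ A(w)\in E,\ \kappa\text{ integer}\},\qquad\mathcal L:=\{w\in L:\ x\in X(y,z)\}.$$

If $\pi(\mathcal L)=\mathcal F$, we call

$$\min\ F(v)\quad\text{s.t.}\quad w\in\mathcal L\tag{4}$$

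an *analytic reformulation* of (1). The objects $\mathcal O,A,E$ may depend in any way on the constraints of (1), but not on $F$.

The set $E$ can express equalities, inequalities, complementarity, disjunctions and semidefinite constraints. Finitely many values of $(z,\kappa)$ may each have their own system: define $A$ separately on disjoint open slabs around these values, append $(z,\kappa)$ to $A$, and let $E$ be the corresponding finite union. In particular, for analytic data the MIMPCC has this form.

A local minimizer of (1) always lifts to local minimizers of (4). The next definition concerns the converse.

**Definition 2.** The *fiber* over $\bar v\in\mathcal F$ is $\mathcal L\cap\pi^{-1}(\bar v)$. A subset $T$ of this fiber is a *test set* at $\bar v$ if the following holds for every continuous $F$: when all points of $T$ are local minimizers of (4), the point $\bar v$ is a local minimizer of (1).

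The following compactness argument is standard; compare [3,6].

**Proposition 1.** *If $L$ is closed and $(u,\kappa)$ is bounded on $L$, then every fiber is a test set.*

**Proof.** Suppose that $v^\nu\to\bar v$ in $\mathcal F$ and $F(v^\nu)<F(\bar v)$. Lifts $w^\nu\in\mathcal L$ of the points $v^\nu$ have a cluster point. It lies in the fiber over $\bar v$ and is not a local minimizer of (4). □

We call a set or map *definable* if it is globally subanalytic. Semialgebraic sets are definable, and so is the restriction of an analytic map to a compact ball or box in its domain. Sets described by first-order formulas in definable sets are definable. The same holds for semialgebraic sets, by the Tarski–Seidenberg theorem. We use the following facts; see [4,5,7].

- **(D1)** A definable subset of $\mathbb R^n$ is a finite union of cells. Each cell is an analytic submanifold, given over a cell of $\mathbb R^{n-1}$ as the graph of an analytic definable function or as the open band between two such functions (possibly $\pm\infty$). The dimension of a definable set equals its Hausdorff dimension and the dimension of its closure.
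- **(D2)** If $\rho:(0,1)\to(0,\infty)$ is definable, there is a positive integer $\alpha$ with $\rho(\varepsilon)>\varepsilon^\alpha$ for all small $\varepsilon$.
- **(D3)** (Łojasiewicz) If $a,b$ are continuous definable functions on a compact set and $b=0$ implies $a=0$, then $|a|^\beta\le C|b|$ for some positive integer $\beta$ and some $C$.
- **(D4)** A compact definable set of dimension at most $k$ is a finite union of images of $[0,1]^k$ under maps that are analytic on a connected neighborhood of this cube.

Fact (D4) is the uniformization theorem [4, Theorem 0.1], with the compact manifold it provides covered by finitely many coordinate cubes.

We next show that the limit directions seen from a single point of an analytic system form a semialgebraic set.

**Proposition 2.** *Let $B$ be a closed ball centered at $0$, let $A$ be analytic near $B$, and let $E$ be closed and semialgebraic. Suppose that $L_0:=\{w\in B:A(w)\in E\}$ contains $0$. Let $x(w)$ be a linear map with first component $t(w)$, such that $\|x(w)\|\le c\,t(w)$ on $L_0$ for some $c>0$. Put $q(w):=x(w)/t(w)$. Then*

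$$D:=\Big\{\lim_\nu q(w^\nu):\ w^\nu\in L_0,\ t(w^\nu)>0,\ w^\nu\to0\Big\}$$

*is compact and semialgebraic.*

**Proof.** The set $D$ is closed, bounded and definable. Assume that it is nonempty. For $d\in D$ and $\varepsilon\in(0,1)$, put

$$U(d,\varepsilon):=\{w\in L_0:\ t(w)>0,\ \|w\|\le\varepsilon,\ \|q(w)-d\|\le\varepsilon\},\qquad\rho(\varepsilon):=\inf_{d\in D}\ \sup_{w\in U(d,\varepsilon)}t(w).$$

Take a finite $\varepsilon/2$-net $\{d_i\}$ of $D$ and points $w_i\in U(d_i,\varepsilon/2)$. Every $U(d,\varepsilon)$ contains some $w_i$, so $\rho(\varepsilon)>0$. By (D2), there is an $\alpha$ such that, for small $\varepsilon$, every $U(d,\varepsilon)$ contains a point $w$ with

$$t(w)\ge\varepsilon^\alpha\ge\|w\|^\alpha.\tag{5}$$

By (D3), $\operatorname{dist}(w,L_0)^\beta\le C\operatorname{dist}(A(w),E)$ on $B$. Let $P$ be the Taylor polynomial of $A$ at $0$ of degree $M:=\beta(\alpha+1)$. Then $\|A(w)-P(w)\|\le\|w\|^M$ for small $w$. The set

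$$\Sigma:=\{w\ne0:\ \operatorname{dist}(P(w),E)\le\|w\|^M,\ t(w)\ge\|w\|^\alpha\}$$

is semialgebraic. Hence so is the set $D'$ of finite limits of $q(w)$ along sequences in $\Sigma$ that tend to $0$. By (5), $D\subset D'$.

Conversely, a small $w\in\Sigma$ satisfies $\operatorname{dist}(A(w),E)\le2\|w\|^M$. So there is a $w'\in L_0$ with

$$\|w-w'\|\le(2C)^{1/\beta}\|w\|^{\alpha+1}\le(2C)^{1/\beta}\|w\|\,t(w).$$

As $w\to0$ in $\Sigma$, we get $w'\to0$ and $x(w')/t(w)-q(w)\to0$. The first component gives $t(w')/t(w)\to1$. Thus $q(w)\to d$ implies $q(w')\to d$, and $D'\subset D$. □

The last preliminary result uses two lemmas of Ax [1]; see also [12, Section 1]. Let $\mathbb K$ be the quotient field of the ring of analytic functions on an open interval, with derivative $a\mapsto a'$. Let $\mathrm d:\mathbb K\to\Omega_{\mathbb K/\mathbb R}$ be the universal $\mathbb R$-derivation into the $\mathbb K$-vector space of Kähler differentials.

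- **(A1)** There is an additive map $\Delta$ on $\Omega_{\mathbb K/\mathbb R}$ with $\Delta(a\,\mathrm db)=a'\,\mathrm db+a\,\mathrm d(b')$.
- **(A2)** If $\sum_ic_i\,\mathrm db_i/b_i+\mathrm da=0$, where $c_i\in\mathbb R$, $a\in\mathbb K$ and $b_i\in\mathbb K\setminus\{0\}$, then $a$ is algebraic over $\mathbb R$, and hence constant.

Statement (A2) is usually given for $\mathbb Q$-linearly independent $c_i$. The general case follows by taking a basis of the additive group generated by the $c_i$ and replacing the $b_i$ by products of their integer powers.

**Proposition 3.** *Let $\psi:(0,1)^N\to\mathbb R$ be semialgebraic with $\psi\le\Phi$. Then the contact set $C:=\{\theta:\psi(\theta)=\Phi(\theta)\}$ is finite.*

**Proof.** Suppose that $C$ is infinite. Choose a semialgebraic set $M\subset(0,1)^N$ of least dimension $k$ such that $M\cap C$ is infinite. Then $k\ge1$. The intersection stays infinite if we delete a semialgebraic set of smaller dimension, or pass to a suitable piece of a finite partition. By semialgebraic cell decomposition, we may therefore assume $M=\gamma(U)$, where $U\subset\mathbb R^k$ is open and $\gamma=(\gamma_1,\dots,\gamma_N)$ is a semialgebraic homeomorphism. Put $\gamma_0:=\psi\circ\gamma$.

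Each $\gamma_i$, $0\le i\le N$, satisfies $P_i(p,\gamma_i(p))=0$ for a nonzero squarefree polynomial $P_i$. Outside a closed semialgebraic set of dimension less than $k$, the function $\gamma_i$ is continuous and $\gamma_i(p)$ is a simple root of $P_i(p,\cdot)$. Delete these sets from $U$. All $\gamma_i$ are then analytic.

By (D1), the infinite definable set $\gamma^{-1}(C)$ contains a nonconstant analytic arc $p(\cdot)$. Let $\mathbb K$ be the field belonging to its parameter interval. Applying $\mathrm d$ to $P_i(p,\gamma_i(p))=0$ and using that the root is simple gives

$$\mathrm d(\gamma_i(p))=\sum_l\partial_l\gamma_i(p)\,\mathrm dp_l,\qquad0\le i\le N.\tag{6}$$

For $1\le i\le N$, put $\theta_i:=\gamma_i(p)$ and $b_i:=e^{-\theta_i}$, as elements of $\mathbb K$. The function $\Phi\circ\gamma-\gamma_0$ is nonnegative on $U$ and zero on the arc, so its gradient also vanishes there. Thus

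$$\gamma_0(p)=\sum_{i=1}^Nb_i,\qquad\partial_l\gamma_0(p)=-\sum_{i=1}^Nb_i\,\partial_l\gamma_i(p).$$

Together with (6), this yields $\sum_i\mathrm db_i=-\sum_ib_i\,\mathrm d\theta_i$. In other words, $b=(b_1,\dots,b_N)$ lies in the subspace

$$\Lambda:=\Big\{a\in\mathbb K^N:\ \sum_ia_i\omega_i=0\Big\},\qquad\omega_i:=\frac{\mathrm db_i}{b_i}+\mathrm d\theta_i.$$

By (A1), $\Delta\omega_i=\mathrm d(b_i'/b_i+\theta_i')=0$. Hence $\Delta(\sum_ia_i\omega_i)=\sum_ia_i'\omega_i$, and $a\in\Lambda$ implies $a'\in\Lambda$.

Take the basis of $\Lambda$ in reduced row echelon form. The derivative of a basis vector $c$ lies in $\Lambda$ and vanishes in all pivot positions, so it is zero. Thus $c\in\mathbb R^N$, and (A2) shows that $c^T\theta$ is constant. By linearity, $a^T\theta'=0$ for every $a\in\Lambda$. Taking $a=b'$ gives

$$0=\sum_ib_i'\theta_i'=-\sum_ie^{-\theta_i}(\theta_i')^2.$$

So $\theta=\gamma(p)$ is constant. This is impossible, because $\gamma$ is injective and $p$ is nonconstant. □

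## 3. Bounds for single-level reformulations

We work with the following class of problems. Apart from analyticity and (iii), its conditions are those used in [10].

**Assumption 1.**

(i) For each $z\in Z$, the functions $f,g,h$ are analytic in $(x,y)$. The functions $f,g$ are convex in $y$, and $h$ is affine in $y$.

(ii) Every $P_z(\bar x)$ satisfies Slater's constraint qualification: $\nabla_yh$ has full column rank, and some $y$ has $g<0$ and $h=0$. It also satisfies restricted inf-compactness: $V_z(\bar x)$ is finite and, for some $\varepsilon>0$, one compact set contains a solution of $P_z(x)$ whenever $\|x-\bar x\|<\varepsilon$ and $V_z(x)<V_z(\bar x)+\varepsilon$.

(iii) All sets $X(y,z)$ lie in one compact box $Q$.

A small pricing problem shows why a test set may need positive dimension.

**Example 1.** Let $x=(t,\xi,s)$ range over $X=\{0\le\xi\le t\le1,\ 0\le s\le t\}$, and let the lower-level problem be

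$$\min_{y,z}\ \xi y_1+ty_2-sz\quad\text{s.t.}\quad e^{-y_1}-y_2\le2(1-z),\ \ y\in[0,1]\times[0,2],\ \ z\in\{0,1\}.$$

Assumption 1 holds. The active constraint gradients of each $P_z(x)$ are linearly independent, so the multipliers are determined by $(x,y,z)$. For $x\in X$ we have $V_0(x)=0$, attained at $y=0$. The choice $z=0$ is optimal exactly when

$$te^{-a}+\xi a-s\ge0\quad\text{for all }a\in[0,1].$$

For each $\theta\in(0,1)$, this holds on the segment $x=t\,(1,e^{-\theta},(1+\theta)e^{-\theta})$, $0<t\le1$. There the only solution of $P_1(x)$ is $(\theta,e^{-\theta})$. So the MIMPCC can leave $x=0$ along this segment only from a point whose copy $y^1$ has that value. Different segments need different points of the fiber.

We now place such a structure at several points of $Z$ at once, and show that no analytic reformulation avoids it.

Let $k_1,\dots,k_r\in\{1,\dots,n_2\}$ with $1\le r\le m$, and put $N:=k_1+\dots+k_r$. The upper-level variable is $x=(t,\xi,s)\in\mathbb R\times\mathbb R^N\times\mathbb R^r$. Vectors $\xi,\theta\in\mathbb R^N$ are split into blocks $\xi^j,\theta^j\in\mathbb R^{k_j}$. Define

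$$\ell_j(x,a):=t\,\Phi(a)+(\xi^j)^Ta-s_j,\qquad a\in\mathbb R^{k_j}.$$

The lower-level constraints are $y\in[0,1]^{n_2}$ and $z\in\{0,\dots,m\}$. The remaining data are

$$\begin{gathered}X:=\{x:\ 0\le t\le1,\ \ 0\le\xi_i\le t\ \ \forall i,\ \ 0\le s_j\le k_jt\ \ \forall j\},\\[2pt]f(x,y,z):=\begin{cases}\|y\|^2,&z=0,\\t\,\ell_z\big(x,(y_1,\dots,y_{k_z})\big),&1\le z\le r,\\1,&r<z\le m.\end{cases}\end{gathered}\tag{7}$$

The coefficient of $\Phi$ in $f$ is $t^2$, so $f$ is convex in $y$ for all $x$. The lower-level constraints form a fixed box. Hence Assumption 1 holds.

On $X$, the equality $t=0$ forces $x=0$. It follows that the feasible points with $z=0$ are the points $(x,0,0)$ with $x$ in the convex set

$$K:=\{x\in X:\ \ell_j(x,a)\ge0\ \text{ for all }j\le r,\ a\in[0,1]^{k_j}\}.$$

For $\theta\in(0,1)^N$, the linear function

$$\ell_\theta(x):=\sum_j\ell_j(x,\theta^j)=t\,\Phi(\theta)+\xi^T\theta-\sum_js_j$$

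is nonnegative on $K$.

**Theorem 1.** *Consider any analytic reformulation of instance (7). Let $T$ be a subset of the fiber over $\bar v=(0,0,0)$ with $\mathcal H^N(T)=0$. Then the following hold for almost every $\theta\in(0,1)^N$.*

*(i) For $F=\ell_\theta(x)-t^2$, all points of $T$ are local minimizers of (4), but $\bar v$ is not a local minimizer of (1).*

*(ii) If $T$ is compact, the same is true for the linear objective $F=\ell_\theta(x)-\eta t$, for all sufficiently small $\eta>0$.*

*Consequently, every test set at $\bar v$ has Hausdorff dimension at least $N$. A reformulation that has a test set at $\bar v$ has at least $N$ continuous auxiliary variables.*

**Proof.** *Step 1: descent in (1).* Let $d(\theta)$ be the point with

$$t=1,\qquad\xi_i=e^{-\theta_i},\qquad s_j=\Phi(\theta^j)+(\xi^j)^T\theta^j.$$

It lies in $X$, because $0<(1+\theta_i)e^{-\theta_i}\le1$. The convex function $\ell_j(d(\theta),\cdot)$ has value zero and gradient zero at $\theta^j$. Hence $\lambda d(\theta)\in K$ and $\ell_\theta(\lambda d(\theta))=0$ for $0\le\lambda\le1$. Both objectives vanish at $\bar v$ and are negative at $(\lambda d(\theta),0,0)$ for $\lambda>0$. So $\bar v$ is not a local minimizer of (1).

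*Step 2: one point of the fiber.* Fix $\bar w$ in the fiber over $\bar v$. Near $\bar w$, all points of $\mathcal L$ have the same $\kappa$ and have $z=0$, so they satisfy $x\in K$. Freeze $\kappa$, translate $\bar w$ to $0$, and include the linear constraints of $X$ in $A$ and $E$. Since $\|x\|\le c\,t$ on $X$, Proposition 2 applies. Thus the set $D(\bar w)$ of limits of $x/t$, as $w\to\bar w$ in $\mathcal L$ with $t>0$, is compact and semialgebraic. It is contained in $K\cap\{t=1\}$. Put

$$C(\bar w):=\{\theta\in(0,1)^N:\ \ell_\theta(d)=0\text{ for some }d\in D(\bar w)\}.$$

This set is empty if $D(\bar w)$ is empty. Otherwise the function

$$\psi(\theta):=\max_{(1,\xi,s)\in D(\bar w)}\Big(\sum_js_j-\xi^T\theta\Big)$$

is semialgebraic, and $\Phi(\theta)-\psi(\theta)=\min_{D(\bar w)}\ell_\theta\ge0$. Its contact set is $C(\bar w)$, which is therefore finite by Proposition 3.

Let $\theta\notin C(\bar w)$. Then there are $\eta_{\bar w}>0$ and an open neighborhood of $\bar w$ in which every point of $\mathcal L$ satisfies

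$$\ell_\theta(x)\ge\eta_{\bar w}\,t.\tag{8}$$

Indeed, (8) is trivial for $t=0$. If it failed for every constant and neighborhood, a sequence tending to $\bar w$ would have $\ell_\theta(x/t)\to0$, and a cluster point of $x/t$ would put $\theta$ in $C(\bar w)$. By (8), $\bar w$ is a local minimizer of (4) for $F=\ell_\theta(x)-t^2$.

*Step 3: the whole set $T$.* Cover the fiber by countably many open balls $B$ whose closures lie in $\mathcal O$. Each $\mathcal L\cap B$ is definable, since $\kappa$ takes finitely many values on it. Hence

$$R:=\{(\bar w,\theta):\ \bar w\in\mathcal L\cap B,\ \pi(\bar w)=\bar v,\ \theta\in C(\bar w)\}$$

is definable. By Step 2, only finitely many $\theta$ lie over each $\bar w$. So (D1) expresses $R$ as a finite union of graphs of analytic maps $\sigma_i:M_i\to\mathbb R^N$, defined on submanifolds $M_i$ of the $w$-space.

These maps are locally Lipschitz, so $\mathcal H^N(\sigma_i(T\cap M_i))=0$. It follows that $\bigcup_{\bar w\in T}C(\bar w)$ is a Lebesgue null set. Every $\theta$ outside it satisfies (i). If $T$ is compact, finitely many of the neighborhoods in (8) cover $T$. Then (ii) holds whenever $\eta$ is below all of their constants.

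Thus no $\mathcal H^N$-null set is a test set at $\bar v$. If $u$ has fewer than $N$ components, the whole fiber lies in countably many affine spaces of dimension less than $N$, and is therefore $\mathcal H^N$-null. □

Besides the form of $X$, the proof uses only two properties of the instance: feasible points with $z=0$ have $x\in K$, and $(x,0,0)$ is feasible for all $x\in K$. Theorem 1 therefore also holds for Example 1, with $N=1$. By Proposition 1, the bound on the number of variables applies in particular to every analytic reformulation with closed $L$ and bounded auxiliary variables.

We turn to the upper bounds.

**Theorem 2.** *Let Assumption 1 hold.*

*(i) There is an analytic reformulation whose only auxiliary variables are $n_2m$ continuous ones, and in which every fiber is a test set.*

*(ii) If $n_1\ge2$, there is an analytic reformulation with $n_1-1$ continuous auxiliary variables and one integer auxiliary variable, in which every fiber is a test set of Hausdorff dimension at most $n_1-2$.*

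**Proof.** We first eliminate the multipliers. Let $J$ be the set of tuples $(a,G,H,b,c)$ with $b\le0$ and $c=0$ for which some unit vector $(\lambda_0,\lambda,\mu)$ satisfies

$$\lambda_0\ge0,\qquad\lambda\ge0,\qquad\lambda^Tb=0,\qquad\lambda_0a+G\lambda+H\mu=0.$$

This set is semialgebraic, and it is closed because the unit sphere is compact. Put $\Gamma:=(\nabla_yf,\nabla_yg,\nabla_yh,g,h)$. Then $\Gamma(x,y,z)\in J$ is the Fritz John condition for $P_z(x)$. Slater's constraint qualification forces $\lambda_0>0$, so by convexity the condition holds exactly when $y$ solves $P_z(x)$.

Each $V_z$ is continuous by [10, Proposition 1]. Restricted inf-compactness and the compactness of $Q$ then give a compact box $Y$ that contains a solution of $P_z(x)$ for all $(x,z)\in Q\times Z$.

(i) Let $\zeta_1(z),\dots,\zeta_m(z)$ list $Z\setminus\{z\}$. Define $L$ by $x\in Q$, $z\in Z$, $\Gamma(x,y,z)\in J$ and

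$$y^i\in Y,\qquad\Gamma(x,y^i,\zeta_i(z))\in J,\qquad f(x,y,z)\le f(x,y^i,\zeta_i(z)),\qquad i=1,\dots,m.$$

Its projection is $\{v:x\in Q,\ (y,z)\in S(x)\}$, and Proposition 1 applies.

(ii) Write $n=n_1$ and $x=(x',x_n)$. On $Q$, the function $V_z$ is a minimum over feasible points of $Y$, so it is definable. Hence

$$W_z:=\{x\in Q:\ V_z(x)\le V_\zeta(x)\text{ for all }\zeta\in Z\}$$

is compact and definable. For $x\in Q$ and $z\in Z$, we have $(y,z)\in S(x)$ exactly when $x\in W_z$ and $\Gamma(x,y,z)\in J$.

Decompose $W_z$ into cells. Each cell is a band between functions $a(x')<b(x')$, or a graph, in which case we put $a=b$. Let $G$ be the closure of the set of triples $(x',a(x'),b(x'))$. It is compact and definable, with dimension at most $n-1$. The segments $\{x'\}\times[a,b]$ with $(x',a,b)\in G$ cover the cell, and they lie in $W_z$ because $W_z$ is closed. Applying (D4) to each $G$, we write $W_z$ as a finite union of pieces

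$$\{x:\ x'=\rho(u),\ \alpha(u)\le x_n\le\beta(u)\ \text{ for some }u\in[0,1]^{n-1}\},\tag{9}$$

where $\rho,\alpha,\beta$ are analytic on a connected neighborhood of the cube.

If $\rho$ is nonconstant, its level sets in the cube are definable and have empty interior. They therefore have dimension at most $n-2$. If $\rho$ is constant, the piece is a compact definable subset of a line, and hence a finite union of closed segments and points. Describe each of these by (9) with constant $\rho,\alpha,\beta$ and the extra constraint $u=0$.

Let an integer variable $\kappa$ select a piece of $W_z$. Define $L$ by $z\in Z$, $\Gamma(x,y,z)\in J$ and the constraints of the selected piece. This set is closed, has bounded auxiliary variables, and has the same projection as in (i). Each fiber is a finite union of sets of dimension at most $n-2$. Proposition 1 completes the proof. □

**Remark 1.** These reformulations can be written as MIMPCCs. By [5, Theorem 2.7.2], a closed semialgebraic set has the form $\{\min_i\max_jP_{ij}\le0\}$ for finitely many polynomials $P_{ij}$. The equation $c=\min\{a,b\}$ is the complementarity condition $0\le a-c\perp b-c\ge0$, and maxima are handled in the same way. This adds variables. They are locally Lipschitz functions of the old ones, so the dimensions of the test sets are unchanged.

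Formally, $\tau(n_1,n_2,m)$ is the infimum of the numbers $\delta\ge0$ with the following property. Every problem of these sizes that satisfies Assumption 1 has an analytic reformulation with a test set of Hausdorff dimension at most $\delta$ at each feasible point.

**Theorem 3.** *The inequalities (3) hold for all $n_1\ge2$, $n_2\ge1$ and $m\ge1$. In particular:*

*(i) If $n_1>(n_2+1)m$, then $\tau=n_2m$. In this case $n_2m$ is also the exact worst-case number of continuous auxiliary variables needed by an analytic reformulation with a test set at every feasible point.*

*(ii) If $n_1\le n_2+2$, then $\tau=n_1-2$.*

*(iii) If $|Z|=2$, then $\tau=\min\{n_2,n_1-2\}$.*

**Proof.** Theorem 2 gives the upper bound. Let $N$ be the left side of (3), which we may assume to be positive, and put $r:=\lceil N/n_2\rceil$. Then $r\le m$ and

$$N+r=\lceil N(n_2+1)/n_2\rceil\le n_1-1.$$

Write $N$ as a sum of $r$ integers in $\{1,\dots,n_2\}$ and form instance (7). Add $n_1-1-N-r$ upper-level variables that $X$ fixes at zero. They do not affect the proof of Theorem 1, which gives $\tau\ge N$.

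In case (i), both sides of (3) equal $n_2m$, and the count of variables follows from Theorems 1 and 2(i). In case (ii), the floor in (3) equals $n_1-1-\lceil(n_1-1)/(n_2+1)\rceil=n_1-2$, which is at most $n_2m$. For $m=1$, these two cases cover every $n_1\ge2$. □

## 4. Conclusions

When the upper level has more than $(n_2+1)(|Z|-1)$ variables, the enumeration of Li and Guo is optimal up to its multipliers and one copy of $y$, among analytic reformulations that transfer local optimality. With fewer upper-level variables, Theorem 2(ii) gives a bound independent of $|Z|$. That theorem is an existence result and does not bound the number of pieces.

The lower bound has three restrictions. The reformulation must serve all objectives $F$. It must be analytic; for instance, the constraint $f(x,y,z)\le\min_\zeta V_\zeta(x)$ needs no auxiliary variables but is nonsmooth in general. Finally, our instances use the exponential function, so we make no lower-bound claim for polynomial data. The exact value of $\tau$ remains open wherever the two sides of (3) differ, which can happen only for $n_2+2<n_1\le(n_2+1)m$.
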